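# Learning a Stable Matching with Quota Two Requires $n^{7/3-o(1)}$ Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many trials are needed to find a stable matching when every unstable proposal is answered with one blocking pair. With $n$ agents on each side and one partner per agent, $O(n^2\log n)$ trials are known to suffice. We show that this nearly quadratic bound fails as soon as agents have two partners: every deterministic learner can be forced to make $n^{7/3-o(1)}$ unstable proposals. For quota $q$, the exponent rises to $\frac52-\frac1{4q-2}$. The bounds are unconditional and allow the learner unlimited computation.

## 1 Introduction

Every two-sided market with ranked preferences and quotas has a stable matching, and one can be computed when the preferences are known [8]. Often they are not known. A designer can then propose a matching, observe a worker and a firm who would rather be together, and try again. This setting is called learning by trial and error. It is a relative of learning with equivalence queries [1].

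Bei, Chen and Zhang [4] showed that $O(n^2\log n)$ proposals suffice in one-to-one markets and that $\Omega(n^2)$ are necessary. Emamjomeh-Zadeh, Gonczarowski and Kempe [6] obtained these bounds independently and extended the model to markets in which an agent has up to $q$ partners. There, a blocking pair shows that an agent prefers the newcomer to one of its partners, but does not say which one. The set of partners is thus a candidate set, as in learning from partial labels [5].

If the displaced partners are named, the $O(n^2\log n)$ bound continues to hold [6, Section 3.6]. If they are not, the same paper gives deterministic learners using $O(n^{q+2})$ proposals for bounded quotas and $O(n^3\log n)$ proposals for arbitrary quotas. To our knowledge, the best published lower bound for bounded quotas is $\Omega(n^2)$.

These results leave open whether markets with small quotas are essentially as easy as one-to-one markets. A bound of $n^2\,\mathrm{poly}(q,\log n)$ is plausible. In online classification with $q+1$ labels, for example, withholding the correct label after a mistake costs only a factor $O(q\log q)$ [2]. We answer the question in the negative for deterministic learners. Our contributions are the following.

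1. We prove a lower bound of $n^{7/3-o(1)}$ when every quota is two. More generally, we prove $n^{5/2-1/(4q-2)-o(1)}$ for $2\le q\le\log n$ (Theorem 3).
2. We obtain a polynomial separation between the two feedback models of [6]. For quota two, naming the displaced partners takes two bits per answer and saves a factor of at least $n^{1/3-o(1)}$.
3. We show that an adversary can repeatedly remove workers from the market and bring them back, using only blocking pairs (Theorem 2).

The construction uses the induced matchings of Ruzsa and Szemerédi [9], built from Behrend's sets [3]. It also uses a weight function in the style of Erdős and Selfridge [7].

## 2 Learning a Stable Matching Using Blocking Pairs

There are $n$ workers and $n$ firms, each with quota $q$. Every agent $a$ has an unknown strict order $\succ_a$ on all agents of the other side. A *matching* is a set $\mu$ of worker–firm pairs in which every agent occurs at most $q$ times. We write $\mu(a)$ for the set of partners of $a$, and $[k]$ for $\{1,\dots,k\}$.

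**Definition 1 (Blocking Pair).** Agent $a$ *wants* $x\notin\mu(a)$ if $|\mu(a)|<q$, or if $x\succ_a s$ for some $s\in\mu(a)$. A pair $(w,f)\notin\mu$ is *blocking* if $w$ and $f$ want each other. A matching with no blocking pair is *stable*.

In every trial, the learner proposes a matching. If it is stable, the process ends. Otherwise the learner makes a *mistake* and is shown one blocking pair, chosen adversarially. Let $M(n,q)$ be the smallest worst-case number of mistakes of a deterministic learner. Lower bounds on $M(n,q)$ also apply to the more general markets of [6], which allow unequal quotas and unacceptable partners.

To prove $M(n,q)\ge T$, it suffices to answer any $T$ successive proposals and then exhibit orders under which all the answers are blocking pairs. A deterministic learner makes the same proposals when these orders are fixed in advance and it receives the same answers.

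A firm in isolation is easy to handle. Suppose that all workers are available to it. Keep its $q$ partners in a queue, and after each mistake replace the oldest by the reported worker. The worst partner never gets worse, and it strictly improves every $q$ mistakes. Hence there are at most $q(n-q)$ mistakes. Adding up $n$ such problems gives only $O(qn^2)$, so our adversary will keep changing which workers are available.

## 3 An Adversary for Markets with Switches

We first allow the adversary to control availability directly. The control is imperfect, in that a few switches may break.

**Definition 2 (Switching Game).** Let $H$ be a bipartite graph of workers and firms. Every worker is *on* or *off* and has one of these as its *default* state. Initially all workers are on. The adversary has two kinds of moves.

- In a *switch*, it changes the state of a worker that is not frozen.
- In a *round*, an opponent presents a matching $\nu\subseteq H$ that uses only workers that are on. The adversary answers with a pair $(w,f)\in H\setminus\nu$ such that $w$ is on.

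Between moves, the opponent may *freeze* workers, which puts them in their default states permanently.

A *$(T,K,\Delta)$-strategy* plays $T$ rounds with at most $K$ switches against every opponent who freezes at most $\Delta$ workers. At the end, each agent must have an order on its neighbors in $H$ such that every answer $(w,f)$, given to the matching $\nu$, satisfies:

- **(W)** $\nu(w)=\emptyset$, or $f\succ_w f'$ for some $f'\in\nu(w)$;
- **(F)** $|\nu(f)|<q$, or $w\succ_f w'$ for some $w'\in\nu(f)$.

Condition (W) is stronger than saying that $w$ wants $f$. We need this in Section 4.

The idea of our strategy is visible in one firm with quota two. Its available workers are $k$ workers arranged in a ring and one further worker, called a token. If the firm holds two ring workers, we report the token. If it holds the token and a ring worker, we report the next worker on the ring.

Answers of the second kind can go around the ring. To explain them, we later cut the ring at its least reported worker, and rank below the ring those tokens that were present when this worker was reported. One ring thus yields an answer for every token, and uses up only one token per $k$ answers. The other tokens can be used again with a new and better ring. To save switches, we let many firms share the same token.

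**The graph.** Let $q\ge2$ and $2q\le k\le G$ be integers. Let $B\subseteq[G]$ be a nonempty set with no nontrivial three-term arithmetic progression. Put
$$r=|B|,\qquad N=Gk,\qquad m=(2q+4)N .$$
The firms are $f_{j,x}$ for $j\in[k]$ and $x\in[2G]$. The $m$ workers are of three types.

- There are $N$ *tokens*, adjacent to all firms and off by default. They rank the firms in one fixed common order.
- There are *rings* $C_y$ for $y\in[3G]$. Each consists of $k$ workers in a cyclic order, off by default.
- Every firm has $q$ *fillers*, adjacent only to that firm and on by default.

There is one *epoch* for each $(j,z)\in[k]^2$. Its *assignments* are the $r$ firm–ring pairs
$$(f_{j,z+b},\,C_{z+2b}),\qquad b\in B. \tag{1}$$
For every assignment $(f,C)$, the graph $H$ joins $f$ to all workers of $C$. It has no further edges.

A firm is *active* if it has an assignment $(f,C)$ in the current epoch, none of its fillers is frozen, and at most $k/2$ workers of $C$ are frozen. While a token $t$ is being processed, a firm is *eligible* if it is active, is unmarked, and has not discarded $t$. Marks and discards are set by Algorithm 1.

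---

**Algorithm 1** Ring Adversary

For each epoch in turn, do the following.

1. For each token $t$ in turn, erase all marks. Repeat the following while $t$ is not frozen and some firm is eligible.

   The workers that should be on are $t$, the unfrozen workers of the rings of this epoch, and the fillers of inactive firms. If some worker is in the wrong state, switch it. Otherwise play a round, and answer $\nu$ by the first rule that applies.

   - **(R1)** An inactive firm $f$ holds a token or a ring worker. Answer $(h,f)$, where $h\notin\nu(f)$ is a filler of $f$.
   - **(R2)** An active firm $f$ holds $t$ and is not marked *offered*. Mark it *stepped*, and let $C$ be its ring. Answer $(x,f)$, where $x\in C\setminus\nu(f)$ is on. If $\nu(f)$ meets $C$, choose $x$ so that its predecessor, among the workers of $C$ that are on, belongs to $\nu(f)$.
   - **(R3)** Otherwise, let $f$ be the eligible firm that $t$ ranks lowest. Mark it *offered* and answer $(t,f)$.

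2. For each assignment $(f,C)$ of the epoch, consider the (R2) answers given at $f$ in this epoch. Among the workers of $C$ that were on during all these answers, let $x^*$ be one that they name least often. If there were no such answers, take any $x^*\in C$. Firm $f$ *discards* every token that was being processed when $(x^*,f)$ was answered.

---

### 3.1 Analysis of the Ring Adversary

**Theorem 1 (Lower Bound with Switches).** *Algorithm 1 is a $(T,K,\Delta)$-strategy on $H$, where*
$$T=\left\lfloor \frac{k^2rN}{6}\right\rfloor,\qquad K=3mk^2,\qquad \Delta=\frac{kr}{4}.$$

The proof is in Appendix A. When $r=G^{1-o(1)}$, the game lasts for $kN^{2-o(1)}$ rounds. The gain over a quadratic bound is therefore about the ring length $k$. The price is that a worker may be switched about $k^2$ times.

## 4 An Adversary for Ordinary Markets

We now implement the switches through preferences. Suppose that $H$ has at most $m$ agents on each side. We add $8q^2m$ firms called *guards* and $12q^3m$ workers called *helpers*. Further agents with no role bring each side up to size $n$.

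During the interaction, the adversary *links* certain worker–firm pairs. Each pair is linked at most once, and links are never removed. At the end, every agent ranks the other side in three blocks, from best to worst:

1. the agents linked to it, with later links preferred;
2. its neighbors in $H$, if any, in the order supplied by the switching strategy;
3. all other agents, in any order.

To switch a worker off, we link it to $q$ guards. To switch it on again, we link each of these guards to $q$ helpers, which the guard then prefers to the worker.

The difficulty is that the learner may match an agent to partners that we will link to it later. An answer naming this agent could then become false. We prevent this as follows.

**Records.** A *record* $(a,S)$ consists of an agent $a$ and a set $S$ of $q$ agents. It is a promise that some member of $S$ will never be linked to $a$. Fix a parameter $\lambda\in[1/m,1]$. The *weight* of the record is $\lambda^j$, where $j$ is the number of members of $S$ not yet linked to $a$. Let $\Phi_a$ be the total weight of the records of $a$.

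Agent $a$ *bars* $b$ if they are not linked and the records of $a$ containing $b$ have total weight at least $\lambda$. A worker and a firm are *compatible* if they are not linked and neither bars the other. Define
$$\sigma(a)=\#\{\text{links at }a\}+\frac q\lambda\,\Phi_a+\#\{b: b\text{ bars }a\}. \tag{2}$$
We call $a$ *worn* if $\sigma(a)\ge m$.

**Operations.** Initially there are no links or records, no guard is on duty, and no helper is in service.

- $\mathrm{Off}(w)$. Do the following $q$ times: link $w$ to a compatible guard that is neither on duty nor worn, and put this guard on duty for $w$.
- $\mathrm{On}(w)$. For each guard $g$ on duty for $w$, end its duty, call the link $(w,g)$ *expired*, and release the helpers serving $g$. Then do the following $q$ times: link $g$ to a compatible helper that is not in service, and put this helper in the service of $g$.

An expired link still counts as a link in all the definitions above.

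---

**Algorithm 2** Simulating the Switches

**Input:** a $(T,K,\Delta)$-strategy on $H$. Repeat the following until $T$ proposals have been answered.

1. If the next move of the strategy is a switch, carry it out by $\mathrm{On}$ or $\mathrm{Off}$ and go to step 4.
2. Otherwise, get the learner's proposal $\mu$ and use the first rule that applies.
   - **(A1)** $\mu$ contains an expired link $(w,g)$. Answer $(p,g)$, where $p\notin\mu(g)$ is a helper serving $g$.
   - **(A2)** $\mu$ contains an edge of $H$ at a worker $w$ that is off. Answer $(w,g)$, where $g\notin\mu(w)$ is on duty for $w$.
   - **(A3)** Play a round of the switching game with $\nu=\mu\cap H$, and give the strategy's answer.
3. For each of the two agents $a$ in the answer, check whether $\mu(a)$ consists of $q$ agents not linked to $a$. If so, add the record $(a,\mu(a))$.
4. While some unfrozen worker of $H$ is worn, or has a worn guard on duty, freeze it. If necessary, apply $\mathrm{On}$ or $\mathrm{Off}$ to put it in its default state.

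Rules (A1) and (A2) make no move in the switching game.

---

### 4.1 Mistake Bound Analysis

**Theorem 2 (Simulation of Switches).** *Let $q\ge2$. Let $H$ have at most $m$ agents on each side and admit a $(T,K,\Delta)$-strategy with $\Delta\le m$. Suppose that some $\lambda\in[1/m,1]$ satisfies*
$$4qT\lambda^{q-1}+\frac{5q^3(K+m)}{\lambda}\le \Delta m. \tag{3}$$
*Then $M(n,q)\ge T$ for every $n\ge13q^3m$.*

The proof is in Appendix B. The first term of (3) accounts for the promises, and the second for the links. A larger quota makes each promise easier to keep. Combining the two theorems gives our main result.

**Theorem 3 (Mistake Lower Bound for Small Quotas).** *There is an absolute constant $c$ such that, for all sufficiently large $n$ and all integers $2\le q\le\log n$,*
$$M(n,q)\ \ge\ n^{\frac52-\frac1{4q-2}}\;e^{-c\sqrt{\log n}} .$$
*In particular, $M(n,2)\ge n^{7/3-o(1)}$ and $M(n,\lfloor\log n\rfloor)\ge n^{5/2-o(1)}$.*

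The proof is in Appendix C. Since $M(n,1)=O(n^2\log n)$, there is a polynomial jump between quota one and quota two.

The adversary chooses its orders after seeing the proposals. The theorem therefore also holds against randomized learners if the answers need only remain consistent with some preferences. We make no such claim for randomized learners when the preferences are fixed in advance.

## 5 Conclusion

We showed that deterministic learning of a stable matching takes polynomially more than $n^2$ trials for every fixed quota $q\ge2$. The extra cost comes from not knowing which partner a blocking agent would give up. Our results do not determine the exact exponent, which for quota two now lies between $7/3$ and $3$. They also leave open whether nearly quadratic bounds are possible for randomized learners against fixed preferences, or when all workers have quota one and the firms have bounded quotas.

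## Appendix A. Proof of Theorem 1

We stop Algorithm 1 after $T$ answers. We then perform its step 2 for the current epoch and all later epochs, so that every assignment has a worker $x^*$.

**The assignments of an epoch form an induced matching.** Suppose that $f_{j,z+b}$ is adjacent to $C_{z+2b'}$, where $b,b'\in B$. By (1), the index of the ring minus the second index of the firm lies in $B$. Thus $b''=2b'-b\in B$. Since $b+b''=2b'$, we have $b=b'$. Within an epoch, each firm is therefore adjacent only to its own ring.

A firm and a ring determine $j$, $b$ and $z$, so no assignment occurs twice. Each firm has at most $k$ assignments, and each ring has at most $k^2$.

**The answers exist and satisfy (W).** The states prescribed by the algorithm agree with the default states of all frozen workers, so they can always be reached.

In (R1), the firm holds at most $q-1$ of its $q$ fillers, all of which are on. The chosen filler has no other neighbor, so $\nu(h)=\emptyset$.

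In (R2), the fillers of $f$ are off and $t$ is the only token that is on. By the induced matching property, $\nu(f)\subseteq C\cup\{t\}$. At least $k/2\ge q$ workers of $C$ are on, and $f$ holds at most $q-1$ of them. Hence the required $x$ exists. No other active firm is adjacent to $x$, and no inactive firm holds it because (R1) does not apply. So $\nu(x)=\emptyset$.

In (R3), every firm holding $t$ is marked *offered*. In particular, the chosen firm $f$ does not hold $t$. The set of eligible firms only shrinks while $t$ is processed. Thus $f$ was eligible whenever an earlier firm was marked *offered*, and $t$ prefers $f$ to all such firms. This gives (W). The orders of ring workers and fillers may be chosen arbitrarily.

**The orders of the firms.** Let the rings assigned to $f$ be $C^{(1)},\dots,C^{(\ell)}$, in the order of their epochs. Let $D^{(i)}$ be the set of tokens that $f$ first discards in the epoch of $C^{(i)}$. Let $U$ be the set of tokens that it never discards. From worst to best, $f$ ranks its neighbors as
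$$D^{(1)},\ C^{(1)},\ D^{(2)},\ C^{(2)},\ \dots,\ D^{(\ell)},\ C^{(\ell)},\ U,\ \text{fillers}.$$
Within a ring, $x^*$ is the worst worker and preference increases along the cyclic order. The other blocks are ordered arbitrarily.

**The answers satisfy (F).** In (R1), the filler is better than the token or ring worker that the firm holds.

In (R3), we have $\nu(f)\subseteq C$, where $C$ is the current ring of $f$. Since $f$ is eligible, it has not discarded $t$ in an earlier epoch. It does not discard $t$ in this epoch either. Indeed, while $t$ is processed, $f$ is unmarked before this answer and marked *offered* afterwards, so it receives no (R2) answer. Hence $t$ is better than every worker of $C$, and (F) holds.

In (R2), there are three cases.

- If $\nu(f)$ does not meet $C$, then $|\nu(f)|=1<q$.
- If $x=x^*$, then $t$ is discarded in this epoch or earlier. So $x\succ_f t$, and $t\in\nu(f)$.
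- Otherwise, let $a\in\nu(f)$ be the predecessor of $x$ among the workers of $C$ that are on. The worker $x^*$ is on at this time and differs from $x$, so it is not in the cyclic interval $(a,x]$. Therefore $x\succ_f a$.

**The number of switches.** Apart from its initial adjustment, every worker is switched at most twice per epoch. The total is at most $m(2k^2+1)\le K$.

**The number of rounds.** Suppose that all epochs finish after only $T'<T$ answers.

Consider an assignment with $s\ge1$ answers of type (R2). Its firm was active at the last of these, so at least $k/2$ of its ring workers were on during all of them. Thus $x^*$ is named at most $2s/k$ times. Summing over assignments, there are at most $2T'/k$ discards.

There are $k^2rN$ triples $(f,C,t)$ consisting of an assignment and a token. For each triple, consider the moment when the processing of $t$ ends in the epoch of $(f,C)$. At least one of the following holds.

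1. *The firm $f$ is marked.* Each answer marks at most one firm, so this covers at most $T'$ triples.
2. *The firm $f$ has discarded $t$.* Each discard affects at most $k$ triples, so this covers at most $2T'$ triples.
3. *The token $t$ is frozen, or $f$ is inactive.* A frozen token accounts for $k^2r\le kN$ triples. A frozen filler accounts for at most $kN$. A ring with more than $k/2$ frozen workers accounts for at most $k^2N$, which is at most $2kN$ per frozen worker. So this covers at most $2kN\Delta=k^2rN/2$ triples.

It follows that $k^2rN\le 3T'+k^2rN/2$. Hence $T'\ge k^2rN/6\ge T$, a contradiction. ∎

## Appendix B. Proof of Theorem 2

The construction uses at most $m+12q^3m$ workers and $m+8q^2m$ firms. Both numbers are at most $13q^3m\le n$.

**Every promise is kept.** Suppose that we link compatible agents $a$ and $b$. Before the link, the records of $a$ containing $b$ have total weight less than $\lambda$. Afterwards they have total weight less than $1$. The other records of $a$ do not change. The same holds with $a$ and $b$ exchanged.

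A record with all its members linked would have weight $1$, so no such record ever arises. Moreover, the link increases each of $\Phi_a$ and $\Phi_b$ by less than $1$.

**Properties of $\sigma$.** Each record has $q$ members, so $a$ bars at most $q\Phi_a/\lambda$ agents. By (2), at most $\sigma(a)$ agents of the other side are incompatible with $a$.

Weights never decrease and barred pairs are never linked, so $\sigma(a)$ never decreases. Its increments are bounded as follows.

- A link at $a$ adds at most $1+q/\lambda\le1+qm$.
- Any other link adds at most $1$. Only its endpoint on the side opposite to $a$ can begin to bar $a$.
- The records from one answer add at most $q\lambda^{q-1}+1\le q+1$.

**At most $\Delta$ workers are frozen.** Consider any moment at which the strategy has made at most $K$ switches. Each switch or freeze creates at most $q^2$ links, and each worker is frozen at most once. So there are at most $\Lambda=q^2(K+m)$ links. There are at most $2T$ records, each created with weight $\lambda^q$. Thus
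$$\sum_a\Phi_a\le 2T\lambda^q+2\Lambda .$$
Summing (2), and using $2\le q/\lambda$ and (3), we get
$$\sum_a\sigma(a)\le 2\Lambda+\frac{2q}{\lambda}\sum_a\Phi_a\le 4qT\lambda^{q-1}+\frac{5q\Lambda}{\lambda}\le\Delta m .$$
Hence at most $\Delta$ agents are worn.

Charge each freeze to the worn worker or guard that caused it. A worn guard is never given a new duty, so no agent is charged twice. There are therefore at most $\Delta$ freezes. The play so far is legal, and so the next move of the strategy again respects the bound $K$. By induction, both bounds hold throughout.

**The operations can be carried out.** At the start of every iteration of Algorithm 2, all unfrozen workers of $H$ and their guards on duty have $\sigma<m$. This holds initially and is restored by step 4. An iteration contains at most one answer and at most $m+1$ operations.

Let $a$ be a worker looking for a guard, or a guard looking for a helper. A worker had $\sigma(a)<m$ at the start of the iteration. A guard had $\sigma(a)<m$ at the start of the iteration or just before it was chosen for its latest duty, whichever is later. Since that moment, at most $q+1$ links have been made at $a$. Thus
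$$\sigma(a)\le m+(q+1)(1+qm)+q^2(m+1)+(q+1)\le(3q^2+3q+3)m<6q^2m .$$

At most $qm$ guards are on duty and at most $m$ are worn. Since $6q^2m+qm+m<8q^2m$, a suitable guard exists. At most $8q^3m$ helpers are in service. Since $6q^2m+8q^3m<12q^3m$, a suitable helper exists.

**Every proposal is answered.** In (A1), the guard $g$ has $q$ helpers in service and holds $w$, so it omits a helper. In (A2), the worker $w$ has $q$ guards on duty and holds a neighbor in $H$, so it omits a guard. In (A3), the matching $\nu$ uses only workers that are on, because (A2) does not apply. Fewer than $T$ rounds have been played, so the strategy supplies an answer.

After $T$ answers, the switching game may have had fewer than $T$ rounds. We complete that game separately, with empty matchings and no further freezes, to obtain orders satisfying (W) and (F). We then define the preferences by the three blocks of Section 4.

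**Every answer is a blocking pair.** We first make one observation.

> (∗) If an answer names $a$ and $x$, and $x$ is the agent most recently linked to $a$ at that time, then $a$ wants $x$.

This is immediate if $|\mu(a)|<q$. If $\mu(a)$ contains an agent already linked to $a$, that agent is worse than $x$. In the remaining case, $(a,\mu(a))$ is recorded. Some member of $\mu(a)$ is then never linked to $a$, and that member is worse than $x$.

*Rule (A1).* The helpers serving $g$ were linked to it at the end of its last completed duty, and hence after $w$ was. So $p\succ_g w$, and $g$ wants $p$. A helper receives no new link while in service. By (∗), $p$ wants $g$.

*Rule (A2).* The worker $w$ prefers the linked guard $g$ to its partner in $H$, so it wants $g$. A guard receives no new link while on duty. By (∗), $g$ wants $w$.

*Rule (A3).* Let the answer be $(w,f)$. It lies in $H\setminus\nu$, and hence not in $\mu$.

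The firm $f$ is never linked to anyone. If $\mu(f)\ne\nu(f)$, then $f$ holds an agent of its third block, so it wants $w$. If $\mu(f)=\nu(f)$, it wants $w$ by (F).

If $\nu(w)\ne\emptyset$, then $w$ wants $f$ by (W). It also wants $f$ if $|\mu(w)|<q$. Otherwise $\mu(w)$ consists of $q$ agents, none of them a neighbor of $w$ in $H$. Since $w$ is on, all its links are expired. Since (A1) does not apply, no member of $\mu(w)$ is linked to $w$. Thus $(w,\mu(w))$ is recorded, and some member of $\mu(w)$ ends in the third block of $w$. So $w$ wants $f$ in this case too.

All $T$ answers are blocking pairs under one preference profile. Therefore $M(n,q)\ge T$. ∎

## Appendix C. Proof of Theorem 3

We use Behrend's theorem [3]: there is an absolute constant $c_0$ such that, for every $G\ge2$, some $B\subseteq[G]$ with no nontrivial three-term arithmetic progression has $|B|\ge Ge^{-c_0\sqrt{\log G}}$.

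Let $G=\lfloor (n/q)^{q/(2q-1)}\rfloor$. Take such a set $B$, and put
$$r=|B|,\qquad k=\left\lfloor\frac{r^{1-1/q}}{160q^3}\right\rfloor,\qquad \lambda=r^{-1/q}.$$
Since $2\le q\le\log n$, we have $r\ge n^{1/2-o(1)}$ and $k\ge n^{1/4-o(1)}$, uniformly in $q$. Hence $2q\le k\le G$ for large $n$.

Let $N,m,T,K,\Delta$ be as in Section 3. The graph $H$ has $m$ workers and $2N\le m$ firms. Also $\Delta\le m$ and $1/m\le\lambda\le1$. The market is large enough for Theorem 2, because
$$13q^3m\le 52q^4Gk\le qG^{2-1/q}\le n .$$

It remains to check (3). Since $k\lambda^{q-1}\le1/(160q^3)$,
$$4qT\lambda^{q-1}\le\frac{4q}{6}\cdot\frac{krN}{160q^3}\le\frac{krm}{8}.$$
Since $K+m\le4mk^2$ and $k/\lambda\le r/(160q^3)$,
$$\frac{5q^3(K+m)}{\lambda}\le 20q^3mk\cdot\frac{r}{160q^3}=\frac{krm}{8}.$$
The sum is at most $krm/4=\Delta m$. Theorems 1 and 2 now give
$$M(n,q)\ge\left\lfloor\frac{k^3rG}{6}\right\rfloor=\Omega\!\left(\frac{r^{4-3/q}\,G}{q^9}\right)\ge G^{5-3/q}\,e^{-O(\sqrt{\log n})}\ge n^{\frac{5q-3}{2q-1}}\,e^{-O(\sqrt{\log n})}.$$
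All implied constants are absolute, and the powers of $q\le\log n$ are absorbed in the exponential factor. Finally, $\frac{5q-3}{2q-1}=\frac52-\frac1{4q-2}$. ∎
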